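\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calDm}{\mathcal{D}_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\pind}{p^{\mathrm{ind}}_n}
\newcommand{\pad}{p^{\mathrm{ad}}_n}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\title{The price of the iid assumption for tail probabilities of sums of random variables on $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $p_n(m,t)$ be the largest value of $\PP(S_n\le t)$, where $S_n$ is a sum of $n\ge2$ i.i.d.\ random variables on $[0,1]$ with mean $m$, and $0\le t<mn$. This paper determines by what factor the worst case can grow when the i.i.d.\ assumption is relaxed. For independent summands, each with mean $m$, the factor is $(1+\frac1{n-1})^{n-1}$. For summands with conditional mean $m$ given their predecessors, it is a constant $\kappa_1\approx3.006$. The explicit bound obtained by convex comparison with the binomial distribution exceeds $p_n(m,t)$ by at most a factor $\kappa_2\approx3.429$. The first factor is best possible for every $n$; the other two are the best that do not depend on $n$. All three remain valid if $p_n(m,t)$ is computed from distributions with at most three support points. With two support points, no constant suffices.
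\end{abstract}

\textbf{Keywords:} sums of independent random variables, martingales, Hoeffding inequality, extremal distributions.

\textbf{AMS Subject Classification:} 60E15, 60G42.

\section{A question about the audit problem}

An auditor draws $n$ items, with replacement, from a population whose error sizes lie in $[0,1]$ and have mean $m$. Which population makes a total observed error of at most $t$ most likely? Meester~\cite{meester} solved this problem from \emph{SIAM Review} for $n=2$. He found that the worst population may need three error sizes, where two had been conjectured, and he conjectured in turn that three always suffice.

The problem is difficult partly because all draws have the same distribution, an assumption that the standard tail inequalities never use. This suggests the following question.
\begin{quote}
Suppose the population may be replaced before every draw, provided its mean remains $m$. By what factor can the worst case probability increase? Does it matter whether the replacement may depend on the earlier draws?
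\end{quote}

Throughout, $n\ge2$, $0<m<1$ and $0\le t<mn$. Write $\calDm$ for the distributions on $[0,1]$ with mean $m$, and $S_n=X_1+\cdots+X_n$. The supremum of $\PP(S_n\le t)$ is considered over four classes:
\begin{center}
\begin{tabular}{ll}
supremum & condition on $X_1,\ldots,X_n$\\ \hline
$p^{(3)}_n(m,t)$ & i.i.d., distribution in $\calDm$ with at most three support points\\
$p_n(m,t)$ & i.i.d., distribution in $\calDm$\\
$\pind(m,t)$ & independent, each distribution in $\calDm$\\
$\pad(m,t)$ & \emph{adaptive}: $X_i\in[0,1]$ and $\EE[X_i\mid X_1,\ldots,X_{i-1}]=m$.
\end{tabular}
\end{center}
Define also the \emph{convex bound}
\[
C_n(m,t)=\inf_{h>t}\frac{\EE\,(h-\mathrm{Bin}(n,m))_+}{h-t}.
\]
Then $p^{(3)}_n\le p_n\le\pind\le\pad\le C_n$; the last inequality is recalled in Section~\ref{obs}.

Three constants appear in the answer. The function $\varphi(x)=(1+1/x)^{1+x}$ is decreasing and $e^x/x$ is increasing for $x\ge1$. They cross at a point $x_*\approx1.844$ of the interval $(1,2)$. Put
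\[
e_n=\Bigl(1+\frac1{n-1}\Bigr)^{n-1},\qquad
\kappa_1=\sup_{x>0}\,(1-e^{-x})\varphi(x),\qquad
\kappa_2=\varphi(x_*).
\]
Numerically, $\kappa_1\approx3.006$ and $\kappa_2\approx3.429$. Taking $x=3$ shows that $\kappa_1>3$.

\begin{theorem}\label{main}
For all $n\ge2$, $0<m<1$ and $0\le t<mn$,
\[
\text{\rm(a)}\ \ \pind\le e_n\,p^{(3)}_n,\qquad
\text{\rm(b)}\ \ \pad\le\kappa_1\,p^{(3)}_n,\qquad
\text{\rm(c)}\ \ C_n\le\kappa_2\,p^{(3)}_n .
\]
The constants cannot be lowered, even with $p_n$ on the right:
\[
\sup_{m,t}\frac{\pind}{p_n}=e_n\ \text{ for each $n$},\qquad
\sup_{n,m,t}\frac{\pad}{p_n}=\kappa_1,\qquad
\sup_{n,m,t}\frac{C_n}{p_n}=\kappa_2 .
\]
\end{theorem}

In particular, $C_n$ solves the audit problem to within a factor $\kappa_2$, uniformly in all parameters. The proof does not require knowing an extremal distribution. Section~\ref{tools} sets up the tools and settles all parameter values outside a critical range, which is treated in Section~\ref{critical}. Optimality is proved in Section~\ref{sharp}, and Section~\ref{audit} returns to the auditor.

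\subsection{The case $n=2$}
Sampling from the average of $n$ given distributions uses each of them exactly once with probability $n!/n^n$. Hence $\pind\le(n^n/n!)\,p_n$. This factor grows exponentially, but for $n=2$ it is the right one. Indeed, for $t=m\ge4/5$ the extremal distribution in~\cite{meester} has support $\{0,t,1\}$ and gives $p_2=(1-m)/(1+m)$, while the constant $m$ plus a Bernoulli variable gives $1-m$. The ratio tends to $2$ as $m\uparrow1$. So the supremum is approached inside the small region where the third support point is needed. The distribution in Lemma~\ref{quadrant} extends Meester's three point solution to general $n$.

\subsection{Related results in the literature}
The i.i.d.\ problem for two summands goes back to Hoeffding and Shrikhande~\cite{hs}. Bentkus~\cite[proof of Theorem~1.2]{bentkus}, using an argument of Pinelis~\cite{pinelis}, showed that $C_n$ bounds martingale tails and is at most $e$ times the log-linear interpolation of the binomial distribution function. For \emph{integer} $t$ this gives $C_n\le e\,p_n$. For other $t$ it gives no uniform comparison. At $t=1/2$, as $m\uparrow1$, both the interpolated bound and Hoeffding's bound~\cite{hoeffding} have order $(1-m)^{n-1/2}$, whereas $p_n\le C_n\le2(1-m)^n$. Theorem~\ref{main} shows that between the integers the constant $e$ survives for independent summands with mean $m$, but not for adaptive ones.

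Vlassis and Thomas~\cite{vt} recently proved the validity of a test proposed by Gaffke~\cite{gaffke}. Fu et al.~\cite{fu} combined this with Gr\"unbaum's inequality to prove Feige's $1/e$ conjecture. Their idea of bounding Gaffke's statistic on a tail event is borrowed here, for part~(a) and for the optimality of $\kappa_1$ and $\kappa_2$. Ling~\cite{ling} proved Samuels' conjecture, in which the summands are bounded on one side only. Storopoli~\cite{storopoli} found the sharp tail bounds for adapted sums on $[0,1]$ when the number of summands is free and only the sum of the conditional means is constrained. These results concern a single class of distributions; the subject here is the ratio between the classes.

\subsection{Preliminary observations}\label{obs}

\paragraph{Passing to complements.}
The proofs use $Y_i=1-X_i$, with mean $q=1-m$, and the event $\sum Y_i\ge s$, where $s=n-t\in(nq,n]$. Write
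\[
s=k+\eps,\quad k\in\{0,\ldots,n-1\},\quad 0<\eps\le1,\qquad \theta=1-\eps,\qquad d=n-k.
\]
Let $B_i$ be binomial with parameters $i$ and $q$. Abbreviate $p_n^{(3)}(m,t)$ to $P_3$ or $P_3(q,s)$, and $C_n(m,t)$ to
\[
C=\inf_{h<s}\EE(B_n-h)_+/(s-h).
\]
In lower bounds for $P_3$ one may use distributions with mean \emph{at most} $q$, because a map $y\mapsto1-\alpha(1-y)$ with $\alpha\le1$ raises the mean to $q$ without lowering any value.

\paragraph{Convex functions.}
If $Y\in[0,1]$ has mean $q$ and $f$ is convex, then
\begin{equation}\label{chord}
\EE f(Y)\le(1-q)f(0)+qf(1).
\end{equation}
Applying this conditionally to $Y_n,\ldots,Y_1$ in turn gives $\EE f(\sum Y_i)\le\EE f(B_n)$ for adaptive sequences. Markov's inequality then yields $\pad\le C$.

\paragraph{Log-concave survival functions.}
The following facts are standard in reliability theory~\cite{bp}. Let $Z\ge0$ have no atoms, mean $\nu$, and a log-concave survival function $g(c)=\PP(Z>c)$. Then
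\begin{align}
g(c)&\ge e^{-c/\nu}\quad\text{for }0\le c\le\nu,\label{lc1}\\
g(\nu)&\ge(1+1/k)^{-k}\quad\text{if $g^{1/k}$ is concave where positive},\label{lc2}\\
\EE(1-e^{-Z})&\ge\nu/(1+\nu).\label{lc3}
\end{align}
Indeed, $g(Z)$ is uniform. Jensen's inequality for $g^{1/k}$ gives~\eqref{lc2}. For $\log g$ it gives $\log g(\nu)\ge-1$, and \eqref{lc1} follows by concavity. The difference $g(c)-e^{-c/\nu}$ has integral zero and can change sign only from $+$ to $-$. So its integral against $e^{-c}$ is nonnegative, which is~\eqref{lc3}. Finally, $g(c+z)\le g(c)g(z)$ shows that $\EE[Z-c\mid Z>c]\le\nu$.

\section{Gaffke's statistic}\label{tools}

Let $E_0,E_1,\ldots$ be independent standard exponential variables. For a nonnegative vector $y$ of any length $r$, define
\[
K(y)=\PP\Bigl(\sum_{i=1}^r(y_i-q)E_i\le qE_0\Bigr),\qquad
N(y)=\EE\Bigl(\sum_{i=1}^r(q-y_i)E_i\Bigr)_+ .
\]
Equivalently, $K(y)=\PP(\sum_{i\ge1}y_iD_i\le q)$, where $(D_0,\ldots,D_r)$ is uniform on the simplex. Apart from textbook facts, the next theorem is the only result used without proof.

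\begin{theorem}[{Vlassis and Thomas~\cite[Theorem 1]{vt}; see also \cite[Theorem 2.1]{fu}}]\label{VT}
If $Y_1,\ldots,Y_r$ are independent and nonnegative with $\EE Y_i\le q$, then $\PP(K(Y_1,\ldots,Y_r)\le\alpha)\le\alpha$ for all $\alpha\ge0$.
\end{theorem}

\paragraph{A recurrence.}
Both $K$ and $N$ are symmetric and are unchanged when a coordinate equal to $q$ is inserted. Moreover, $N$ is convex. Let $0\le a\le q<b$ and $\pi=(q-a)/(b-a)$, so that $\pi b+(1-\pi)a=q$. By lack of memory, the distribution of $(a-q)E_1+(b-q)E_2$ is a mixture of those of its two terms, with weights $\pi$ and $1-\pi$. This gives a form of the B-spline recurrence of de Boor and Cox:
\begin{equation}\label{rec}
F(y,a,b)=\pi F(y,a)+(1-\pi)F(y,b)\qquad\text{for $F=K$ and $F=N$}.
\end{equation}
Write $a^l$ for $l$ coordinates equal to $a$. Taking $a=0$ and $b=1$, induction gives
\begin{equation}\label{Nbin}
N(1^i,0^l)=\EE(B_{i+l}-i)_+ ,
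\end{equation}
the cases $i=0$ and $l=0$ being immediate.

\begin{lemma}\label{KC}
If $y\in[0,1]^n$ and $\sum y_i=s$, then $K(y)\le C$.
\end{lemma}
\pf
It suffices to show that $f(\sum y_i)K(y)\le\EE f(B_n)$ for all $y\in[0,1]^n$ and all convex nondecreasing $f\ge0$. Use induction on $n\ge0$. If no coordinate exceeds $q$, Jensen's inequality applies. If there are coordinates $a<q<b$, then \eqref{rec} and the induction hypothesis bound the left side by
\[
\pi\,\EE f(b+B_{n-1})+(1-\pi)\,\EE f(a+B_{n-1}),
\]
and \eqref{chord} applies. If all coordinates are at least $q$, then $K(y)=\prod(q/y_i)$. The left side is then at most $(q/y_n)\EE f(y_n+B_{n-1})$, and \eqref{chord} applies to the distribution on $\{0,y_n\}$ with mean $q$.~\qed

\subsection{A continuous substitute for the binomial}
Assume $k\ge1$. Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, with order statistics $U_{(i)}$, and realize $B_n$ as the number of $U_i\le q$. Define
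\[
W=d\,\frac{q-U_{(k)}}{1-U_{(k)}},\qquad G(w)=\PP(W\ge w),\qquad R(w)=\EE(W-w)_+=\int_w^\infty G .
\]
Then $G(w)=0$ for $w\ge dq$, and for $w\le dq$
\[
W\ge w\iff U_{(k)}\le u(w):=1-\frac{d(1-q)}{d-w}.
\]
Below, $\Gamma_i$ and $\Gamma'_i$ denote independent sums of $i$ standard exponentials.

\begin{lemma}\label{W}
{\rm(i)} $G^{1/k}$ is concave on $(-\infty,dq]$; hence $G$ is log-concave.\\
{\rm(ii)} $R(w)=N(1^k,(w/d)^d)$ for $0\le w\le d$; hence $R(0)=\EE(B_n-k)_+$.\\
{\rm(iii)} $C\le R(w)/(\eps-w)$ for $w\le0$.
\end{lemma}
\pf
(i) The distribution function $\Phi$ of $U_{(k)}$ satisfies
\[
\frac{\Phi(u)}{u^k}=\text{const}\int_0^1z^{k-1}(1-uz)^d\md z,\qquad
\frac{\Phi(u)}{u\Phi'(u)}=\int_0^1z^{k-1}\Bigl(\frac{1-uz}{1-u}\Bigr)^d\md z .
\]
The first expression decreases in $u$ and the second increases. Therefore $k(\Phi^{1/k})'=(\Phi/u^k)^{1/k}\,u\Phi'/\Phi$ decreases. Thus $G^{1/k}$ is an increasing concave function of the concave function $u(w)$.

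(ii) In distribution, $1/(1-U_{(k)})=1+\Gamma_k/\Gamma'_{d+1}$, so that
\[
W-w=\frac{d}{\Gamma'_{d+1}}\bigl((q-w/d)\Gamma'_{d+1}-(1-q)\Gamma_k\bigr).
\]
The factor $d/\Gamma'_{d+1}$ turns the density of $\Gamma'_{d+1}$ into that of $\Gamma'_d$. The value of $R(0)$ follows from~\eqref{Nbin}.

(iii) It suffices to prove $\EE(B_n-k-w)_+\le\EE(W-w)_+$. By (ii), the event $\{B_n\ge k\}=\{W\ge0\}$ contributes $R(0)-wG(0)$ to both sides. Given $B_n=j<k$, the ratio $(1-U_{(k)})/(1-q)$ has the beta distribution with parameters $d+1$ and $k-j$, so its reciprocal has mean $(n-j)/d$. Hence $\EE[W\mid B_n=j]=j-k$, and Jensen's inequality completes the proof.~\qed

\subsection{Two and three point distributions}
Still assume $k\ge1$. For $0\le u\le v$, let $Y_i$ equal $1$ if $U_i\le u$, equal $\eps$ if $u<U_i\le v$, and equal $0$ otherwise. Its mean is at most $\theta u+\eps v$. Consequently
\begin{equation}\label{J}
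J(u,v):=\PP(U_{(k)}\le u,\ U_{(k+1)}\le v)\le P_3\qquad\text{if }\theta u+\eps v=q .
\end{equation}

\begin{lemma}\label{lower}
Let $A=\EE(1-e^{-(W-\eps)_+})$. Then $P_3\ge G(\eps)$ and
\begin{equation}\label{tern}
P_3\ge(1-e^{-c})\,G(c\eps)+e^{-c}A\qquad\text{for }0<c\le1 .
\end{equation}
If $d=1$, then also $P_3\ge c\,G(c\eps)$ for these $c$.
\end{lemma}
\pf
For the first bound one may assume $\eps<dq$. Put mass $u(\eps)$ at $1$ and the rest at $\eps/d$. The mean is $q$, and $k$ ones suffice to reach $s$.

For the other bounds one may assume $w:=c\eps<dq$, since otherwise $G(c\eps)=A=0$. Apply \eqref{J} with $u=u(w)$ and $v=u+(1-u)c/d$. Given that exactly $k$ of the $U_i$ lie below $u$, another lies below $v$ with probability $\psi=1-(1-c/d)^d$. Hence
\[
J(u,v)=\psi\,G(w)+(1-\psi)\,\PP(U_{(k+1)}\le u).
\]
Conditioning on $U_{(k)}$ gives
\[
G(w)\ge\PP(U_{(k+1)}\le u)=\EE\Bigl[1-\Bigl(1-\frac{(W-w)_+}{d-w}\Bigr)^d\Bigr]\ge A .
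\]
Finally, $\psi\ge1-e^{-c}$, and $\psi=c$ if $d=1$.~\qed

\medskip
The partial sums of $D_1,\ldots,D_n$ are distributed as the order statistics. So
\[
K_0:=K(1^k,\eps,0^{d-1})=\PP(\theta U_{(k)}+\eps U_{(k+1)}\le q).
\]
This is the probability of a half-plane, and \eqref{J} concerns the quadrants inscribed in it. One explicit quadrant captures a fixed share.

\begin{lemma}\label{quadrant}
$K_0\le(1+\theta/k)^kP_3$.
\end{lemma}
\pf
Put $\lambda=k/(k+\theta)$, $u=\lambda q$, $v(x)=(q-\theta x)/\eps$ and $v=v(u)\ge q$. The function $F(y)=1-(1-y)_+^d$ is concave. The pair $(U_{(k)},U_{(k+1)})$ has density $\binom nk kx^{k-1}F'(y)$ on $0<x<y<1$. If $\xi$ has density $kx^{k-1}/q^k$ on $[0,q]$, it follows that
\[
K_0=\tbinom nk q^k\,\EE[F(v(\xi))-F(\xi)],\qquad
J(u,v)=\lambda^k\tbinom nk q^k\,\EE[F(v)-F(\lambda\xi)].
\]
Let $\sigma$ be the slope of a supporting line of $F$ at $v$. Since $\xi\le v$, concavity gives
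\[
F(v(\xi))-F(v)\le\sigma\theta(u-\xi)/\eps,\qquad F(\xi)-F(\lambda\xi)\ge\sigma(1-\lambda)\xi .
\]
As $\EE\xi=qk/(k+1)$, both right sides have expectation $\sigma\theta qk/((k+\theta)(k+1))$. Therefore $K_0\le\lambda^{-k}J(u,v)$, and \eqref{J} applies.~\qed

\subsection{The reduction}
For $k\ge1$ put
\[
\rho=\EE[W/\eps\mid W>0]=\frac{R(0)}{\eps G(0)}.
\]
Given $W>0$, the variable $W/\eps$ has survival function $G(c\eps)/G(0)$, so \eqref{lc1}--\eqref{lc3} apply to it with $\nu=\rho$. Call the parameters \emph{critical} if $k\ge1$, $d\ge2$ and $\rho<1$. The tangent argument in the next proof is of the kind used in~\cite{pinelis,bentkus}.

\begin{lemma}\label{noncrit}
If the parameters are not critical, then $C\le e_nP_3$.
\end{lemma}
\pf
Suppose $k=0$ and put $c=nq/s<1$. The choice $h=0$ gives $C\le c$. The distribution on $\{0,s\}$ gives $P_3\ge1-e^{-c}\ge c/2$, and $e_n\ge2$.

Suppose $k\ge1$ and $\rho\ge1$. Then $\eps G(0)\le R(0)<dq\,G(0)$, so $G(\eps)>0$. Let $L=-G(\eps)/G'(\eps)>0$. The tangent to $G^{1/k}$ at $\eps$ yields
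\[
G(w)\le G(\eps)\Bigl(1+\frac{\eps-w}{kL}\Bigr)_+^k,\qquad\text{whence}\qquad
\frac{R(\eps-L)}{L}\le\Bigl(1+\frac1k\Bigr)^kG(\eps)\le e_nP_3 .
\]
If $L\ge\eps$, then $C\le R(\eps-L)/L$ by Lemma~\ref{W}(iii). If $L<\eps$ the same holds, because
\[
R(\eps-L)\ge R(0)-(\eps-L)G(0)\ge LR(0)/\eps\ge LC .
\]

Suppose finally that $d=1$ and $\rho<1$. Then $k=n-1$, and Lemma~\ref{lower} and \eqref{lc2} give $e_nP_3\ge e_n\rho\,G(\rho\eps)\ge\rho\,G(0)=R(0)/\eps\ge C$.~\qed

\section{The critical case}\label{critical}
Since $e_n<\kappa_1$ and $e_n<\kappa_2$, Lemma~\ref{noncrit} proves all three inequalities of Theorem~\ref{main} outside the critical case.

\subsection{Independent summands}
It will be shown that, for all $q$ and $s>nq$,
\begin{equation}\label{pointwise}
K(y)\le e_nP_3(q,s)\qquad\text{if $y\in[0,1]^n$ and $\textstyle\sum y_i=s$}.
\end{equation}
As $P_3$ is nonincreasing in $s$, the event $\sum Y_i\ge s$ then implies $K(Y)\le e_nP_3(q,s)$, and Theorem~\ref{VT} gives part~(a).

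Let $b=\max y_i>q$. Dividing $y$, $q$ and $s$ by $b$ leaves $K$ unchanged. Also $P_3(q/b,s/b)\le P_3(q,s)$, as is seen by multiplying the random variables by $b$. One may therefore assume $y_1=1$. By Lemmas~\ref{KC} and~\ref{noncrit}, one may further assume that the rescaled parameters are critical.

For real $z$,
\[
\PP(z+(1-q)E_1\le qE_0)\le\EE(qE_0-z)_+ .
\]
Indeed, for $z\ge0$ both sides equal $qe^{-z/q}$, and for $z<0$ the inequality reads $1-(1-q)e^{z/(1-q)}\le q-z$. It follows that $K(y)\le N(0,y_2,\ldots,y_n)$. The vertices of the polytope of possible $(y_2,\ldots,y_n)$ are the permutations of $(1^{k-1},\eps,0^{d-1})$. Since $N$ is convex and symmetric,
\[
K(y)\le N(1^{k-1},\eps,0^d).
\]

To evaluate this, put $Q=q\Gamma'_d-(1-q)\Gamma_k-(\eps-q)E_1$, with independent terms, so that $\PP(Q>0)=K_0$. Integration by parts gives $x_+=\EE(x-aE_1)_++a\,\PP(x-aE_1>0)$ for real $x$ and $a$. Using this to remove from $Q$ one exponential with $a=1-q$, or the one with $a=\eps-q$, one finds
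\[
N(1^{k-1},\eps,0^d)=\EE Q_++(1-q)K_0,\qquad N(1^k,0^d)=\EE Q_++(\eps-q)K_0 .
\]
Hence $K(y)\le R(0)+\theta K_0$.

Conditioning on $U_{(k)}$, and using \eqref{lc3} and $\rho<1$,
\[
K_0=\EE\Bigl[1-\Bigl(1-\frac{W_+}{\eps d}\Bigr)_+^d\Bigr]\ge\EE(1-e^{-W_+/\eps})\ge\frac{\rho\,G(0)}2=\frac{R(0)}{2\eps}.
\]
So $K(y)\le(1+\eps)K_0$. Lemma~\ref{quadrant} and the inequality of the arithmetic and geometric means now give
\[
K(y)\le(1+\eps)\Bigl(1+\frac\theta k\Bigr)^kP_3\le\Bigl(1+\frac1{k+1}\Bigr)^{k+1}P_3\le e_nP_3,
\]
where the last step uses $d\ge2$. This proves \eqref{pointwise} and part~(a).

\subsection{The convex bound}\label{convex}
For $x\ge0$, with $0^0=1$, define
\[
H_x(c)=\frac{(1+x)^{1+x}}{x^x}\,e^{-xc}.
\]
For $x>0$ one has $\int_0^\infty H_x=\varphi(x)$ and $\int_0^1H_x=(1-e^{-x})\varphi(x)$.

\begin{lemma}\label{sandwich}
If $g\ge0$ is log-concave and $g(c)\le1/(1-e^{-c})$ on $(0,\infty)$, then $g\le H_x$ for some $x\ge0$.
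\end{lemma}
\pf
The concave function $\log g$ lies below the convex function $-\log(1-e^{-c})$, so some affine function $a-xc$ lies between them. Letting $c\to\infty$ shows $x\ge0$. Furthermore, $e^a\le\inf_{c>0}e^{xc}/(1-e^{-c})=H_x(0)$.~\qed

\medskip
Let the parameters be critical and put $g(c)=G(c\eps)/P_3$. Since $C\le R(0)/\eps$, it suffices to prove $\int_0^\infty g\le\kappa_2$. By Lemma~\ref{lower}, $g(1)\le1$ and $g$ satisfies the hypothesis of Lemma~\ref{sandwich}. So $g\le H_x$ for some $x$. If $x\ge x_*$, then $\int_0^\infty g\le\varphi(x)\le\kappa_2$. If $g(0)\le e$, then $\int_0^\infty g=\rho\,g(0)<e$.

There remains the case $x<x_*$ and $g(0)>e$. Now $\min(g,e)/e$ is a continuous log-concave survival function whose value at $1$ is at most $1/e$. By \eqref{lc1} its integral is at most $1$. Hence
\[
\int_0^\infty g\le e+I(x),\qquad\text{where}\quad I(x)=\int_0^\infty(H_x-e)_+ .
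\]
Since $H_{x_*}(c)=e^{x_*(1-c)}$, direct integration gives $I(x_*)=\kappa_2-e$. It therefore suffices to show that $I$ is nondecreasing on $[0,2]$.

Put $c_0=\log(1+1/x)$. Then $\partial H_x/\partial x=(c_0-c)H_x$, and $H_x(c)>e$ exactly when $c<c_1:=c_0+(\log(1+x)-1)/x$. One has $c_1\le2c_0$. This is clear for $x\le1$, and for $1\le x\le2$ it follows from $\log(1+x)-1<\log2\le xc_0$. If $c_1\le0$, then $I(x)=0$. Otherwise, since $H_x$ decreases,
\[
I'(x)=\int_0^{c_1}(c_0-c)H_x(c)\md c\ge H_x(c_0)\int_0^{c_1}(c_0-c)\md c\ge0 .
\]
This proves part~(c).

\subsection{Adaptive summands}
Part (b) requires an improvement of the bound $\pad\le R(0)/\eps$.

\begin{lemma}\label{adaptive}
For $k\ge1$, $\ \eps\,\pad\le R(0)-\theta R(\eps)$.
\end{lemma}
\pf
Write $\eps=jq+\delta$, with $j\ge0$ an integer and $0<\delta\le q$. If $j\ge d$, then $R(\eps)=0$ and Lemma~\ref{W}(iii) suffices. So assume $j<d$.

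Consider the adaptive sequence $\zeta_1,\zeta_2,\ldots$ with conditional means $q$ in which $\zeta_i\in\{\delta,1\}$ if all earlier terms equal $1$, and $\zeta_i\in\{0,1\}$ otherwise. Put $\pi=\PP(\zeta_1=1)=(q-\delta)/(1-\delta)\le q$ and $Z_l=jq+\zeta_1+\cdots+\zeta_l$. Then $Z_l$ equals $r_l:=jq+l$ with probability $\pi^l$, and its other values are $i+\eps$ for integers $0\le i<l$.

For real $r$, let $V_i(r)$ be the supremum of $\PP(Y_1+\cdots+Y_i\ge r)$ over adaptive sequences. It is claimed that
\begin{equation}\label{super}
\eps V_{j+l}(r)\le F_l(r):=\EE(B_{j+l}+\eps-r)_+-\theta\,\EE(Z_l-r)_+
\end{equation}
for all $l\ge0$. For $r\ge r_l$ the last term vanishes, and this is the convex bound. For $l=0$ and $r<r_0$ one has $F_0(r)\ge jq+\eps-r-\theta(jq-r)\ge\eps$.

Assume \eqref{super} for some $l$. The function $\tau(z)=z_+-(z-\delta)_+/(1-\delta)$ is nonnegative for $z\le1$. Hence
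\[
f(r)=F_l(r)+\theta\pi^l\,\tau(r-r_l)
\]
dominates $\eps V_{j+l}$ on $(-\infty,r_l+1]$. The function $f$ is piecewise linear, and its two kinks at $r_l$ cancel. At $i+\eps$ its slope changes by $\PP(B_{j+l}=i)-\theta w_i$, where
\[
w_i=\PP(Z_l=i+\eps)\ \ (i<l),\qquad w_l=\frac{\pi^l}{1-\delta},\qquad w_i=0\ \ (i>l).
\]
Since $\pi\le q$ and $1-\pi=(1-q)/(1-\delta)$, summing over the positions of the ones gives $w_i\le\binom li q^i(1-q)^{l-i}/(1-\delta)$ for $i\le l$. Also $\theta=1-jq-\delta\le(1-q)^j(1-\delta)$. So $\theta w_i\le\PP(B_{j+l}=i)$, and $f$ is convex.

Condition on $Y_1$ and apply \eqref{chord}. For $z=r-r_l\le1$ this gives
\[
\eps V_{j+l+1}(r)\le qF_l(r-1)+(1-q)F_l(r)+\theta\pi^l(1-q)\tau(z).
\]
The right side equals $F_{l+1}(r)$. Indeed, $\zeta_{l+1}$ is conditionally Bernoulli except on the event $Z_l=r_l$, where it is distributed as $\zeta_1$, and
\[
\EE(B_1-z)_+-\EE(\zeta_1-z)_+=(1-q)\tau(z)\qquad\text{for }z\le1 .
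\]
This proves \eqref{super}.

Take $l=n-j$ and $r=s$. It remains to show $\EE(Z_{n-j}-s)_+\ge R(\eps)$. For all integers $i,h\ge0$,
\[
\EE(\zeta_1+\cdots+\zeta_{i+1+h}-i-\delta)_+=N(1^i,\delta,0^h).
\]
For $i=0$ both sides equal $(h+1)q-\delta$. The induction step in $i$ follows by conditioning on $\zeta_1$ and using \eqref{Nbin} and \eqref{rec} with $a=\delta$, $b=1$. Now take $i=k$ and $h=d-j-1$, and insert $j$ coordinates equal to $q$. Averaging the last $d$ coordinates cannot increase the convex symmetric function $N$, so
\[
\EE(Z_{n-j}-s)_+=N(1^k,q^j,\delta,0^{d-j-1})\ge N(1^k,(\eps/d)^d)=R(\eps).
\]
The proof is complete.~\qed

\medskip
Let the parameters be critical. Lemma~\ref{adaptive} can be written as
\[
\pad\le\int_0^1G(c\eps)\md c+R(\eps).
\]
The number $A$ of Lemma~\ref{lower} satisfies $R(\eps)\le2A$ and $A<P_3$. Both are trivial if $G(\eps)=0$. Otherwise $A<G(\eps)\le P_3$. Moreover, given $W>\eps$, the variable $W-\eps$ has a log-concave survival function and mean at most $\eps\rho<1$, so \eqref{lc3} gives $A\ge R(\eps)/2$.

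Define $g(c)=(G(c\eps)-A)/(P_3-A)$ for $0<c\le1$, and $g(c)=0$ for $c>1$. This function is log-concave, because $z\mapsto\log(e^z-A)$ is concave and increasing. By \eqref{tern}, Lemma~\ref{sandwich} applies to it, and so $\int_0^1g\le\kappa_1$. Since $\kappa_1>3$,
\[
\pad\le A+\kappa_1(P_3-A)+2A\le\kappa_1P_3 .
\]
This proves part~(b).

\section{The constants are best possible}\label{sharp}

\subsection{The constant $e_n$}\label{en}
Take $t=m$, so that $s=n-1+q$. One summand equal to $q$ and $n-1$ Bernoulli summands give $\pind\ge q^{n-1}$.

Now let the $Y_i$ be i.i.d.\ with distribution $\mu$, and let the $\hat Y_i$ be i.i.d.\ with distribution $y\,\mu(\mathrm{d}y)/q$. The event $\sum Y_i\ge s$ forces all $Y_i\ge q>0$, so
\[
\PP\Bigl(\sum Y_i\ge s\Bigr)=q^n\,\EE\Bigl[\prod\hat Y_i^{-1};\ \sum(1-\hat Y_i)\le1-q\Bigr].
\]
On the event on the right, $\prod\hat Y_i\ge1-\sum(1-\hat Y_i)\ge q$, and at most one $\hat Y_i$ is below $1/2$. The probability that exactly one is below $1/2$ is at most $\max_{0\le a\le1}na(1-a)^{n-1}=1/e_n$. If none is, then $\prod\hat Y_i\ge1/4$, since $y\ge4^{y-1}$ on $[1/2,1]$. Hence
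\[
p_n\le q^{n-1}(1/e_n+4q).
\]
Together with part~(a), this shows that $\pind/p_n\to e_n$ as $q\downarrow0$.

\subsection{The constants $\kappa_1$ and $\kappa_2$}
Fix $x\ge x_*$ and integers $k,d\ge1$. Let $n=k+d$, and put
\[
\alpha=x(d+1)/k,\qquad \eps=\alpha q,\qquad b_q=\tbinom nkq^k .
\]
Limits are first taken as $q\downarrow0$.

\paragraph{An upper bound for i.i.d.\ summands.}
It will be shown that
\begin{equation}\label{iidlimit}
\limsup\frac{p_n}{b_q}\le\frac1{x\varphi(x)}.
\end{equation}
Fix $0<\eta<1/(n+1)$ and call $Y_i$ large if $Y_i>\eta$. With fewer than $k$ large terms the sum is below $k$. More than $k$ occur with probability at most $\binom n{k+1}(q/\eta)^{k+1}$. If there are exactly $k$ and the sum reaches $s$, then each of them exceeds $1-n\eta$, and the other $d$ terms add up to at least $\eps$.

Let $Y_i'=Y_i1_{\{Y_i\le\eta\}}$ and define $c\ge0$ by $q':=\EE Y_1'=c\eps/(d+1)=cxq/k$. Then
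\[
(1-n\eta)\,\PP(Y_1>1-n\eta)\le q-q'\le qe^{-cx/k}.
\]
So, uniformly in the distribution of $Y_1$,
\[
\PP\Bigl(\sum Y_i\ge s\Bigr)\le\frac{b_q}{(1-n\eta)^k}\,e^{-cx}\,\PP(Y_1'+\cdots+Y_d'\ge\eps)+O(q^{k+1}).
\]

For $c\le1$ the last probability is at most $1-e^{-c}$, by the argument of~\cite{fu}. This is trivial for $c=0$. For $c>0$, let $y\ge0$ have $d$ coordinates with sum at least $\eps$. The variable $\sum y_iD_i$ has mean at least $q'/c$. Being a nonconstant linear function of a uniform point of a simplex, it has a continuous log-concave survival function. By \eqref{lc1}, $\PP(\sum y_iD_i\le q')\le1-e^{-c}$. Now apply Theorem~\ref{VT} with $q'$ in place of $q$.

Maximizing over $c$ and letting $\eta\downarrow0$ bounds the left side of \eqref{iidlimit} by
\[
\max\Bigl\{e^{-x},\ \sup_{c>0}e^{-cx}(1-e^{-c})\Bigr\}=\max\Bigl\{e^{-x},\frac1{x\varphi(x)}\Bigr\}.
\]
Since $x\ge x_*$, the second term is the maximum.

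\paragraph{The convex bound.}
For $h\le k$ one has $\EE(B_n-h)_+\ge(k-h)\PP(B_n\ge k)+\PP(B_n>k)$. For $k<h<s$ one has $\EE(B_n-h)_+\ge(k+1-h)\PP(B_n>k)$. Dividing by $s-h$,
\[
C\ge\min\Bigl\{\PP(B_n\ge k),\frac{\PP(B_n>k)}\eps\Bigr\}\sim\frac{b_q}{x}\cdot\frac{dk}{(d+1)(k+1)} .
\]
Take $x=x_*$, use \eqref{iidlimit}, and let $d,k\to\infty$. This gives $\sup C_n/p_n\ge\kappa_2$.

\paragraph{An adaptive sequence.}
Use Bernoulli variables until the $k$th one appears, and suppose that $l$ draws are then left. If $lq\ge\eps$, finish with constants $q$. Otherwise, when $i$ draws are left, use the distribution on $\{0,\eps-(i-1)q\}$ with mean $q$, and finish with constants $q$ after the first nonzero outcome. This fails to collect $\eps$ with probability
\[
\prod_{i=1}^l\frac{\eps-iq}{\eps-(i-1)q}=1-\frac{lq}\eps .
\]
In either case $s$ is reached with conditional probability $\min(1,l/\alpha)$.

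The probability that the $k$th one appears at draw $i$ is asymptotic to $\binom{i-1}{k-1}q^k=b_q\PP(M=i)$, where $M$ is the largest element of a random $k$-subset of $\{1,\ldots,n\}$. Hence
\[
\liminf\frac{\pad}{b_q}\ge\EE\min\Bigl\{1,\frac{k(n-M)}{x(d+1)}\Bigr\}.
\]
As $d\to\infty$, the ratio $(n-M)/(d+1)$ converges in distribution to the minimum of $k$ uniform variables. Letting next $k\to\infty$, the right side tends to $\EE\min(1,E_1/x)=(1-e^{-x})/x$. With \eqref{iidlimit}, this gives $\sup\pad/p_n\ge(1-e^{-x})\varphi(x)$ for all $x\ge x_*$.

The restriction $x\ge x_*$ is harmless, because this function increases on $(0,2]$. Its logarithmic derivative is $\log(1+1/x)-1/x+1/(e^x-1)$. This is at least $\log2-1/2>0$ for $x\le1$, and at least $1/(e^x-1)-1/(2x^2)>0$ for $1\le x\le2$. The proof of Theorem~\ref{main} is complete.

\section{The audit problem revisited}\label{audit}

\paragraph{Two support points or three.}
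For every $n\ge2$, the two point conjecture from \emph{SIAM Review} fails by an unbounded factor. Take $t=m$, as in Section~\ref{en}, and let $Y_1$ take two values $a<q<b$. The sum reaches $s$ only if all terms equal $b$ and $b\ge1-1/n$. This has probability at most $(q/b)^n\le4q^n$, whereas $P_3\ge q^{n-1}/e_n$ by Theorem~\ref{main}(a). With three support points, the loss is never more than $e_n$. Thus the three point assertion of~\cite{meester} holds up to a factor less than $e$. Its exact form is not decided here.

\paragraph{The confidence bound.}
Put $p_n(m,t)=1$ for $t\ge mn$. The upper confidence bound proposed in~\cite{meester} is based on rejecting the value $m$ when $p_n(m,S_n)\le\alpha$, where $\alpha<1$. The rejected values of $S_n$ form an initial interval. So, by Theorem~\ref{main}, the true mean is rejected with probability at most $e_n\alpha$ for independent draws with mean $m$, and at most $\kappa_1\alpha$ for adaptive draws. The probability is at most $\kappa_2\alpha$ whenever $S_n$ is dominated by $\mathrm{Bin}(n,m)$ in the convex order. This covers sampling without replacement~\cite[Theorem~4]{hoeffding}, and independent draws whose means differ but average to $m$~\cite[(3.2) and (3.3)]{bentkus}. For the latter class, Theorem~\ref{main} places the best universal factor relative to $p_n$ between $e$ and $\kappa_2$; its value is left open.

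\end{document}
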